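# Comparison Inequalities for Martingales with Random Conditional Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of $n$ random variables in $[0,1]$ with deterministic conditional means is dominated by independent Bernoulli variables, for every convex function of the whole sequence. We ask what remains of this comparison when the conditional means depend on the past and the Bernoulli variables are drawn independently given the realized means. For general convex functions, the centered Bernoulli sequence must be dilated by a factor of exactly $n$. For norms, which measure the uniform deviation of a family of martingales driven by the sequence, the factor is $n^{1/6}$ up to logarithms.

The same exponent governs the comparison under random ranges, the comparison under a bound on the total variance, and the decoupling of arbitrary real martingale difference sequences. The upper bounds rest on a new theorem on covering many coordinate projections of a set by one net.

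**Index Terms.** Martingales, comparison inequalities, decoupling, covering numbers, adaptivity gap.

## I. Introduction

Comparison inequalities transfer results from independent random variables to dependent ones. Seldin, Laviolette, Cesa-Bianchi, Shawe-Taylor, and Auer [1, Lemma 1], extending a result of Maurer [2], proved a particularly general one. Suppose that $X_i\in[0,1]$ and $\mathbb E[X_i\mid X_1,\dots,X_{i-1}]=b_i$, and let $Y_i$ be independent Bernoulli variables with means $b_i$. Then
$$\mathbb E f(X_1,\dots,X_n)\le \mathbb E f(Y_1,\dots,Y_n)\tag{1}$$
for every convex $f$.

Because $f$ may depend on the whole sequence, (1) controls families of interdependent martingales. For a bounded set $\mathcal H\subset\mathbb R^n$, put $\bar M_n(h)=\sum_i h_i(X_i-b_i)$. The largest weighted average of these martingales, over all distributions $\rho$ on $\mathcal H$, is
$$\sup_\rho|\langle \bar M_n,\rho\rangle|=\sup_{h\in\mathcal H}|\langle h,X-b\rangle| .$$
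This is a seminorm of $X-b$, and every norm on $\mathbb R^n$ arises in this way.

The means in (1) are fixed in advance, whereas in interactive learning they are chosen from earlier outcomes. There is still a natural sequence to compare with: freeze the realized means, and draw new Bernoulli variables independently. How large a factor must be inserted in (1) to make this comparison valid?

For the expected deviation of a single martingale, a constant suffices [3], [4]. For a general norm, the literature we know of gives an upper bound of order $\sqrt n$ and lower bounds that are powers of $\ln n$. We show that the answer is $n^{1/6+o(1)}$.

One application is importance-weighted sampling. If item $i$ is sampled with an adaptively chosen probability $b_i$, the usual estimate of $\sum_i h_i$ has error $\sum_i h_i(X_i/b_i-1)$. The uniform error over $\mathcal H$ can be assessed by simulating the experiment again with the recorded probabilities. Our results determine, up to logarithms, how much such a simulation can underestimate the expected error.

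## II. Main Results

We state the upper bounds, the lower bounds, and then the geometric result behind the exponent. Proofs are in the appendices.

Throughout, $n\ge3$, $[n]=\{1,\dots,n\}$, and $\mathcal F_0\subset\dots\subset\mathcal F_n$ is a filtration. A sequence is *predictable* if its $i$-th term is $\mathcal F_{i-1}$-measurable. The letters $c,C$ denote positive absolute constants that may change from line to line. The $\varepsilon_i$ are uniform signs, independent of each other and of everything else.

### A. Comparison Inequalities

We begin with the setting of the Hoeffding-Azuma inequality, with ranges that may depend on the past.

**Theorem 1.** *Let $Z=(Z_1,\dots,Z_n)$ be a real martingale difference sequence with $|Z_i|\le\sigma_i$, where $\sigma$ is predictable. For every norm on $\mathbb R^n$,*
$$\mathbb E\|Z\|\le Cn^{1/6}(\ln n)^2\,\mathbb E\|(\varepsilon_1\sigma_1,\dots,\varepsilon_n\sigma_n)\| .$$

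The *decoupled tangent sequence* $\tilde Z$ of an adapted sequence $Z$ is defined as follows [3]. Given $\mathcal F_n$, its terms are independent, and $\tilde Z_i$ has the conditional law of $Z_i$ given $\mathcal F_{i-1}$. We realize $\tilde Z_i$ by applying the quantile function of this law to a fresh uniform variable.

**Theorem 2 (Decoupling Inequality).** *For every real martingale difference sequence $Z$ and every norm on $\mathbb R^n$,*
$$\mathbb E\|Z\|\le Cn^{1/6}(\ln n)^4\,\mathbb E\|\tilde Z\| .$$

Now let $X_i\in[0,1]$ be adapted and put $b_i=\mathbb E[X_i\mid\mathcal F_{i-1}]$. Given $\mathcal F_n$, let $Y_1,\dots,Y_n$ be independent Bernoulli variables with means $b_1,\dots,b_n$.

**Corollary 3.** *For every norm on $\mathbb R^n$,*
$$\mathbb E\|X-b\|\le Cn^{1/6}(\ln n)^4\,\mathbb E\|Y-b\| .$$

### B. Lower Bounds

The exponent is optimal in all three statements. It also cannot be improved by choosing a different independent sequence with the same bounds on range and total variance.

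**Theorem 4.** *Let $n\ge27$.*

*(a) There are a norm and an adapted sequence $X\in\{0,1\}^n$ with $b_i\in\{0,\frac12\}$ such that*
$$\mathbb E\|X-b\|\ge c\,n^{1/6}\,\mathbb E\|Y-b\|>0 .$$

*(b) There are a norm, a number $v>0$, and a martingale difference sequence with $|Z_i|\le1$ and $\sum_i\mathbb E[Z_i^2\mid\mathcal F_{i-1}]=v$, such that*
$$\mathbb E\|Z\|\ge \frac{c\,n^{1/6}}{\sqrt{\ln n}}\;\mathbb E\|W\|$$
*for all independent centered $W_1,\dots,W_n$ with $|W_i|\le1$ and $\sum_i\mathbb EW_i^2\le v$.*

General convex functions can magnify very rare events. For them, the trivial factor is the best one.

**Proposition 5.** *The least $K\ge0$ such that $\mathbb Ef(X-b)\le\mathbb Ef(K(Y-b))$ for all adapted $X\in[0,1]^n$ and all convex $f:\mathbb R^n\to\mathbb R$ is $K=n$.*

### C. One Net for Many Projections

For $S\subset[N]$ and $g\in\mathbb R^N$, write $|g|_S=(\sum_{i\in S}g_i^2)^{1/2}$. A set $\mathcal N\subset\mathbb R^N$ is a *$\delta$-net of $\mathcal H$ on $S$* if for each $h\in\mathcal H$ there is $g\in\mathcal N$ with $|h-g|_S\le\delta$.

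**Theorem 6 (Simultaneous Covering).** *Let $N\ge3$, $m\ge1$, and $\delta>0$. Let $\mathcal H\subset Q^N$, where $Q\subset\mathbb R$ has at most $3N$ elements, and let $\mathcal S$ be any family of subsets of $[N]$. Suppose that on each $S\in\mathcal S$ the set $\mathcal H$ has a $\delta$-net of size at most $e^m$. Then there is a single set $\mathcal N$ with $\ln|\mathcal N|\le Cm(\ln N)^3$ that is a $101\,\delta\,(N/m)^{1/4}$-net of $\mathcal H$ on every $S\in\mathcal S$.*

In our application, $S$ records the realized ranges. It depends on the sample, so a union bound needs a net that does not depend on $S$. Informally, and ignoring logarithms, the chaining step with $e^m$ points loses a factor $(N/m)^{1/4}$ by Theorem 6, and at most $\sqrt m$ by a diameter bound. The two estimates meet at $m=N^{1/3}$, where both equal $N^{1/6}$.

## III. Comparison with Known Inequalities

We recall the closest results on decoupling, stochastic probing, and covering, and then compare them with ours.

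### A. Background

Decoupled tangent sequences were introduced by Kwapień and Woyczyński; see [3]. Moments of sums decouple with a constant factor on the real line [4] and in Hilbert spaces, among others [5]. They do not in general Banach spaces, by Garling's binary tree example [6]. Cox and Geiss [7] showed that the constant for dyadic martingales in $\ell_\infty^K$ has order $\sqrt{\ln K}$. Rare events are a known obstacle to decoupling with general convex functions [8], and Proposition 5 uses the same mechanism. Ercan [9, Theorem 4.8] gives a Gaussian comparison for all convex functions, under a deterministic matrix bound on the accumulated covariance. In our setting, that assumption bounds each coordinate in advance.

In *stochastic probing* [10], one is given independent integrable variables $W_1,\dots,W_n$ and a prefix-closed family of feasible sequences of distinct indices. A policy reveals variables along a feasible sequence and receives $\|\sum_{a\text{ probed}}W_ae_a\|$. The *adaptivity gap* is the ratio between the best expected rewards of adaptive policies and of fixed sequences. For nonnegative variables and monotone norms, Li, Liu, and Zhang [11] bounded the gap by $C(\ln n)^2$. Rubinstein and Singla [12] gave a nearly matching lower bound using trees and error-correcting codes.

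The closest relative of Theorem 6 is the disambiguation theorem of Alon, Hanneke, Holzman, and Moran [13]. It says that a class of partial binary functions on $N$ points with VC dimension $d$ can be completed using $N^{O(d\ln N)}$ total functions.

### B. Comparison

*Decoupling.* Every norm on $\mathbb R^n$ is within a factor $\sqrt n$ of a Hilbert norm, so the known results give Theorem 2 with the factor $C\sqrt n$. Giving each node of the binary tree example its own coordinate yields a lower bound of order $\sqrt{\ln n}$. Theorems 2 and 4 improve both bounds by a power of $n$.

*Bernstein's inequality.* For one martingale, Bernstein's inequality [1] depends only on the range and the total conditional variance, just as for independent variables. Theorem 4(b) shows that for families this analogy fails by a polynomial factor. Theorem 2 gives the matching upper bound, because, given $\mathcal F_n$, the sequence $\tilde Z$ is an admissible $W$.

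*Probing.* The polylogarithmic bound of [11] depends essentially on monotonicity.

**Corollary 7.** *For real variables and arbitrary norms on $\mathbb R^n$, the worst-case adaptivity gap lies between $c\,n^{1/6}/\sqrt{\ln n}$ and $Cn^{1/6}(\ln n)^4$. The lower bound holds for random signs under a cardinality constraint.*

*Covering.* The theorem of [13] concerns exact agreement on each $S$. Euclidean nets allow many inaccurate coordinates, which depend on both $S$ and $h$. The new ingredient that handles them is estimate (3) below. Our proof also uses weighted majority [14], the minimax argument for sample compression [15], and aggregation by medians [16]. The lower bounds use a random labeling of a tree, in the spirit of Schulman's tree codes [17].

## IV. Discussion

Letting the conditional means in (1) depend on the past costs a factor of $n$ for convex functions and $n^{1/6+o(1)}$ for norms. The latter loss does not require small probabilities. The example in Theorem 4 has increments that are either zero or fair signs, so it is also the error sequence of importance-weighted sampling with probabilities in $\{\frac12,1\}$.

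We have not determined the logarithmic factors, and we do not know whether any are needed in Theorem 1. We have also treated only families driven by one real observation per round. It would be interesting to find the dependence on $d$ when each round produces $d$ observations.

## Appendix A. Proof of the Covering Theorem

We first prove a version that counts inaccurate coordinates. Given $\tau>0$, say that $g$ *misses* $h$ at $i$ if $|g_i-h_i|>\tau$.

**Lemma 8.** *Let $N,m,\mathcal H,\mathcal S$ be as in Theorem 6, with the assumption on $\delta$-nets replaced by the following. For each $S\in\mathcal S$ there is a set $\mathcal E_S$ of at most $e^m$ vectors such that, for each $h\in\mathcal H$, some $h^S\in\mathcal E_S$ misses $h$ at no more than $s$ points of $S$.*

*Then there is a set $\mathcal N$ with $\ln|\mathcal N|\le Cm(\ln N)^2$ such that, for all $S\in\mathcal S$ and $h\in\mathcal H$, some $g\in\mathcal N$ misses $h$ at no more than $100\sqrt{sN}$ points of $S$, and at none if $s\le m$.*

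*Proof.* Put $a=1$ if $s\le m$, and $a=\lceil100\sqrt{sN}\rceil$ otherwise. A *task* is a triple $\omega=(S,h,p)$, where $S\in\mathcal S$, $h\in\mathcal H$, and $p$ is a probability vector supported on $S$ with $\max_ip_i\le1/a$. The *error* of $g$ on this task is the $p$-measure of the points at which $g$ misses $h$.

**Step 1.** Let $k=\lceil70m\rceil$, and let $\mu$ be a finitely supported distribution on tasks. We claim that some set of at most $(3N^2)^k$ vectors contains, with $\mu$-probability at least $1/2$, a vector of error at most $1/5$.

Draw $\omega=(S,h,p)$ from $\mu$, and draw the entries of $I=(i_1,\dots,i_k)$ independently from $p$. Given $I$, draw $\omega'=(S',h',p')$ from the conditional law of $\omega$, independently of $\omega$. Thus $\omega'$ is a function of $I$ and an independent seed, and all the $i_j$ lie in $S'$.

Predict $h_{i_1},\dots,h_{i_k}$ in order, seeing each value after predicting it. Give each member of $\mathcal E_{S'}$ initial weight one. At a repeated index, predict the value already seen. At a new index, predict a weighted median of the members' values, and then halve the weight of each member that misses $h$ there.

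Let $M$ be the number of predictions that are off by more than $\tau$. Let $B\subset S'$ be the set where $h^{S'}$ misses $h$, so that $|B|\le s$. Let $M^*$ be the number of distinct sampled indices in $B$. At a wrong prediction, at least half of the total weight is halved. Hence $2^{-M^*}\le e^m(3/4)^M$, and
$$M\le3.5m+2.5M^*.\tag{2}$$
If $s\le m$, this gives $M\le6m\le k/10$.

Suppose $s>m$. Fix $j$ and condition on all indices except $i_j$. Let $\nu$ be the resulting law of $\omega$, and put $\bar p=\mathbb E_\nu p$. The conditional probability of $(\omega,\,i_j=i,\,\omega')$ is
$$\nu(\omega)\nu(\omega')\,\frac{p_i\,p_i'}{\bar p_i}.$$
For $\eta>0$, the event $\bar p_{i_j}<\eta/N$ has probability at most $\eta$. For all other indices the fraction is at most $N/(\eta a^2)$. The set $B$ is determined by $(\omega,\omega')$, so taking $\eta=1/100$ gives
$$\mathbb P(i_j\in B)\le\eta+\frac{sN}{\eta a^2}\le\frac1{50}.\tag{3}$$
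By (2), $\mathbb EM\le3.5m+k/20\le k/10$.

In both cases we can fix a round $j$ and a value of the seed for which prediction $j$ is wrong with probability at most $1/10$. Let $g_i$ be the prediction that would be made in this round if $i_j$ were $i$, with $g_i=0$ where it is undefined. The vector $g$ is determined by the other indices and by $h_{i_1},\dots,h_{i_{j-1}}$, so it takes at most $(3N^2)^k$ values. Given $\omega$ and the other indices, $i_j$ has law $p$. The expected error of $g$ is therefore at most $1/10$, and Markov's inequality proves the claim.

**Step 2.** For each $S$, choose at most $21^N$ admissible vectors $p$ that approximate all admissible ones within $1/10$ in $\ell_1$. This is possible by the usual volume bound, and leaves at most $(126N)^N$ tasks. Apply Step 1 repeatedly to the uniform distribution on those tasks that do not yet have a vector of error at most $1/5$. Each application halves their number.

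The union $\mathcal G$ of the resulting sets, together with $0$, satisfies $\ln|\mathcal G|\le Cm\ln N$. For every task, it contains a vector of error at most $1/5+1/20=1/4$.

**Step 3.** Let $R$ be the least odd integer exceeding $8\ln N$. Let $\mathcal N$ consist of the coordinatewise medians of all $R$-tuples from $\mathcal G$. This set has the required size.

Fix $S$ and $h$. It suffices to find $g\in\mathcal N$ with fewer than $a$ misses in $S$, so we may assume $|S|\ge a$. By the minimax theorem, there is a distribution on $\mathcal G$ whose expected error is at most $1/4$ for every admissible $p$. Fewer than $a$ points of $S$ are missed with probability above $1/4$, since otherwise the uniform distribution on them would be admissible.

At any other point of $S$, the median of $R$ independent draws misses $h$ with probability at most $e^{-R/8}<1/N$, by Hoeffding's inequality. Hence some median misses $h$ at none of these points. ∎

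*Proof of Theorem 6.* For $0\le l\le L=\lceil\log_2N\rceil$, put $\tau_l=2^{-l}\delta/\sqrt m$. The given nets satisfy the assumption of Lemma 8 with $\tau=\tau_l$ and $s=4^lm$. Let $\mathcal N_l$ be the resulting set.

Given $g^l\in\mathcal N_l$ for all $l$, put $f^0=g^0$. Obtain $f^l$ by clipping each coordinate of $g^l$ to within $2\tau_{l-1}$ of the same coordinate of $f^{l-1}$. Let $\mathcal N$ be the set of all possible $f^L$. Then $\ln|\mathcal N|\le Cm(\ln N)^3$.

Fix $S$ and $h$, and choose each $g^l$ by Lemma 8. Level $0$ has no misses in $S$, and level $l\ge1$ has at most $100\cdot2^l\sqrt{mN}$. At a point $i\in S$, no clipping occurs before the first level that misses. If that level is $l$, then
$$|f_i^L-h_i|\le\tau_{l-1}+\sum_{r\ge l}2\tau_{r-1}\le10\tau_l .$$
If no level misses, the error at $i$ is at most $\tau_L$. Therefore
$$|f^L-h|_S^2\le\sum_{l\ge1}10^4\,\tau_l^2\,2^l\sqrt{mN}+N\tau_L^2\le(10^4+1)\,\delta^2\sqrt{N/m}.\qquad∎$$

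## Appendix B. Proofs of the Comparison Inequalities

The standard facts (F1)–(F5) are stated in Appendix D. We first turn Theorem 6 into a chaining bound.

**Lemma 9.** *Let $N\ge3$, let $y_1,\dots,y_N$ lie in the unit ball of a normed space, and put $\Psi(S)=\mathbb E_\varepsilon\|\sum_{i\in S}\varepsilon_iy_i\|$. Let $S$ be a random set with $\Psi(S)\le2$, and let $\xi\in[-1,1]^N$ be a random vector supported on $S$. If*
$$\mathbb E\exp\big(\langle g,\xi\rangle-\tfrac12|g|_S^2\big)\le1\quad\text{for all }g\in\mathbb R^N,\tag{4}$$
*then $\mathbb E\|\sum_i\xi_iy_i\|\le CN^{1/6}(\ln N)^{11/6}$.*

*Proof.* Put $\ell=\ln N$. Take the vectors $(\varphi(y_i))_{i\le N}$, with $\varphi$ in the dual unit ball, and round their coordinates toward zero to multiples of $1/N$. The resulting set $\mathcal H$ is symmetric. For $z\in[-1,1]^N$, the quantities $\max_h\langle h,z\rangle$ and $\|\sum_iz_iy_i\|$ differ by at most one.

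Let $\mathcal S=\{T\subset[N]:\Psi(T)\le2\}$. For $T\in\mathcal S$ we have $\mathbb E\max_h\sum_{i\in T}\varepsilon_ih_i\le3$. By (F4), $|h|_T\le3\sqrt2$ for all $h\in\mathcal H$. By (F3), for independent standard Gaussian $\gamma_i$,
$$\mathbb E\max_h\sum_{i\in T}\gamma_ih_i\le3\,\mathbb E\max_i|\gamma_i|\le C\sqrt\ell .$$
By (F5), Theorem 6 therefore applies for every $m\ge1$, with $\delta=C\sqrt{\ell/m}$.

Apply it with $m_k=2^k\ell^{2/3}N^{1/3}$ for $k\ge1$. We obtain sets $\mathcal N_k$ with $\ln|\mathcal N_k|\le Cm_k\ell^3$ that are $C2^{-3k/4}$-nets on every $T\in\mathcal S$. The same holds for $k=0$ with $\mathcal N_0=\{0\}$.

For $h\in\mathcal H$, let $g^k\in\mathcal N_k$ approximate $h$ on the realized set $S$. Since $\xi$ is supported on $S$,
$$\langle h,\xi\rangle=\sum_{k\ge1}\langle g^k-g^{k-1},\xi\rangle,\qquad|g^k-g^{k-1}|_S\le C2^{-3k/4}.$$
For any deterministic finite set $U$ containing $0$, (4) and (F2) give
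$$\mathbb E\max\{\langle g,\xi\rangle:g\in U,\ |g|_S\le r\}\le\inf_{\lambda>0}\Big(\frac{\ln|U|}\lambda+\frac{\lambda r^2}2\Big)=r\sqrt{2\ln|U|}.$$
Taking $U=(\mathcal N_k-\mathcal N_{k-1})\cup\{0\}$ and summing over $k$ yields
$$\mathbb E\max_h\langle h,\xi\rangle\le C\sum_{k\ge1}2^{-3k/4}\sqrt{m_k\ell^3}\le CN^{1/6}\ell^{11/6}.\qquad∎$$

**Notation.** For Corollary 7, we prove Theorems 1 and 2 with the coordinates visited in a predictable order. Let $u_1,\dots,u_n$ be unit vectors in a normed space, let $\iota_1,\dots,\iota_n$ be a predictable permutation of $[n]$, and read $\|z\|$ as $\|\sum_iz_iu_{\iota_i}\|$. A norm on $\mathbb R^n$ takes this form after setting $u_a=e_a/\|e_a\|$ and multiplying $Z_i$ and $\sigma_i$ by $\|e_{\iota_i}\|$. Define
$$\Phi(z)=\mathbb E_\varepsilon\Big\|\sum_i\varepsilon_iz_iu_{\iota_i}\Big\| .$$
This norm is nondecreasing in each $|z_i|$, and $\max_i|z_i|\le\Phi(z)\le\sum_i|z_i|$.

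Let $L=\lceil\log_2n\rceil$. An *item* is a pair $(a,j)$ with $a\in[n]$ and $0\le j<L$, so there are $N=nL$ items. Put $y_{(a,j)}=2^{-j}u_a$, and define $\Psi$ as in Lemma 9. Coordinate $i$ of $z$ *has item* $(\iota_i,j)$ if $2^{-j-1}<|z_i|\le2^{-j}$. Let $S(z)$ be the set of items of $z$. Then
$$\Psi(S(z))\le2\Phi(z).\tag{5}$$
Also, $\Phi(z)\le\Psi(S(z))$ if every nonzero coordinate of $z$ has an item.

**Localization.** We use a stopping argument twice. For $T\subset[n]$, let

- $F(z)=\|z\|$ and $R(T)=\Phi(\sigma1_T)$ in Theorem 1;
- $F=\Phi$ and $R(T)=\mathbb E[\Phi(\tilde Z1_T)\mid\mathcal F_n]$ in Lemma 11 below.

Suppose that $\mathbb EF(Z)\le K$ whenever $R([n])\le1$ almost surely. We claim that $\mathbb EF(Z)\le4K\,\mathbb ER([n])$ in general.

Indeed, $R$ is increasing in $T$, and $R_i=R([i])$ is predictable. For $k\in\mathbb Z$, put $T_k=\{i:2^{k-1}<R_i\le2^k\}$. The event $\{\min T_k=s\}$ belongs to $\mathcal F_{s-1}$, so conditioning on it preserves the conditional laws at times $i\ge s$. Under this conditioning, the supposition applies to $2^{-k}Z1_{T_k}$. Summing over $s$ gives
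$$\mathbb EF(Z1_{T_k})\le K2^k\,\mathbb P(R_n>2^{k-1}).$$
Terms with $R_i=0$ vanish almost surely. The claim follows from the triangle inequality and $\sum_k2^k1\{R_n>2^{k-1}\}\le4R_n$.

*Proof of Theorem 1.* By localization, assume $\Phi(\sigma)\le1$. Then every $\sigma_i\le1$, and the coordinates with $\sigma_i\le2^{-L}$ contribute at most one to $\|Z\|$.

Let $S=S(\sigma)$, so that $\Psi(S)\le2$ by (5). If $\sigma_i$ has item $(\iota_i,j)$, put $\xi_{(\iota_i,j)}=2^jZ_i$. Set the other entries of $\xi$ to zero. The items are predictable and distinct, so (F1), applied conditionally at each time, gives (4). Lemma 9 yields
$$\mathbb E\|Z\|\le1+C(nL)^{1/6}(\ln (nL))^{11/6}\le Cn^{1/6}(\ln n)^2.\qquad∎$$

For Theorem 2, we must also compare $\Phi(Z)$ with $\Phi(\tilde Z)$. The next two lemmas do this. They give a tangent-sequence counterpart of the monotone bound in [11], which we prove by an entropy argument.

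**Lemma 10.** *Let $Z$ be adapted, and let $A$ be an $\mathcal F_n$-measurable set of coordinates of $Z$ that have items. There is a random subset $J$ of these items such that*
$$\mathbb E|A|\le(e^2+\ln N)\,\mathbb E|J|+1$$
*and $\mathbb E\psi(J)\le\mathbb E\psi(S(\tilde Z))$ for every increasing set function $\psi$.*

*Proof.* Let $\kappa_i$ be the item of $Z_i$, or a blank symbol if there is none. We construct $J=J_1$ backward in time, starting from $J_{n+1}=\emptyset$. Put $\mathcal B_i=\mathcal F_{i-1}\vee\sigma(J_{i+1})$ and
$$p_i(\kappa)=\mathbb P(\kappa_i=\kappa\mid\mathcal F_{i-1}),\quad r_i(\kappa)=\mathbb P(\kappa_i=\kappa\mid\mathcal B_i),\quad q_i(\kappa)=\mathbb P(\kappa_i=\kappa,\ i\in A\mid\mathcal B_i).$$
To form $J_i$, if $i\in A$, add $\kappa_i$ to $J_{i+1}$ with probability $\min\{1,p_i(\kappa_i)/q_i(\kappa_i)\}$, using a fresh coin. Otherwise add nothing. Given $\mathcal B_i$, item $\kappa$ is thus added with probability $\min\{p_i(\kappa),q_i(\kappa)\}$.

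For increasing $\psi$, it follows that
$$\mathbb E[\psi(J_i)\mid\mathcal F_{i-1}]\le\sum_\kappa p_i(\kappa)\,\mathbb E[\psi(J_{i+1}\cup\{\kappa\})\mid\mathcal F_{i-1}],$$
where adding the blank does nothing. The sets $\tilde S_i$ of items of $\tilde Z_i,\dots,\tilde Z_n$ satisfy the same relation with equality. Backward induction, over all increasing $\psi$, gives $\mathbb E[\psi(J_i)\mid\mathcal F_{i-1}]\le\mathbb E[\psi(\tilde S_i)\mid\mathcal F_{i-1}]$. This proves the second assertion.

For the first, note that whenever $0\le q\le r$,
$$q\le e^2\min\{p,q\}+\big(r\ln(r/p)-r+p\big).$$
Indeed, the bracket is nonnegative, and it is at least $r$ if $q>e^2p$. Summing over $i$ and $\kappa$ gives
$$\mathbb E|A|\le e^2\,\mathbb E|J|+\sum_i\mathbb E\,\mathrm{KL}(r_i\|p_i).$$
The $i$-th term of the sum is the conditional mutual information $I(\kappa_i;J_{i+1}\mid\mathcal F_{i-1})$. The set $J_{i+1}$ is determined by $J$ and by $\iota_1,\dots,\iota_i$, which are $\mathcal F_{i-1}$-measurable. Hence this term is at most $H(J\mid\mathcal F_{i-1})-H(J\mid\mathcal F_i)$, and the sum is at most the entropy $H(J)$. Comparing with the distribution $N^{-|J|}(1+1/N)^{-N}$ on sets of items gives $H(J)\le\mathbb E|J|\ln N+1$. ∎

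**Lemma 11.** *For every integrable adapted $Z$, we have $\mathbb E\Phi(Z)\le C(\ln n)^2\,\mathbb E\Phi(\tilde Z)$.*

*Proof.* By localization and scaling, assume $\mathbb E[\Phi(\tilde Z)\mid\mathcal F_n]\le1/2$. Then, given $\mathcal F_n$, with probability at least $1/2$ no $|\tilde Z_i|$ exceeds one. Considering the first term that does, and using conditional independence, we get
$$\tfrac12\sum_i\mathbb E\big[|\tilde Z_i|1\{|\tilde Z_i|>1\}\mid\mathcal F_n\big]\le\mathbb E\big[\max_i|\tilde Z_i|\mid\mathcal F_n\big]\le\tfrac12 .$$
Since $Z_i$ and $\tilde Z_i$ have the same law, the terms with $|Z_i|>1$ contribute at most one to $\mathbb E\Phi(Z)$.

Put $z_i=|Z_i|1\{|Z_i|\le1\}$. Measurably choose a functional $\varphi$ with $\langle\varphi,z\rangle=\Phi(z)$ and $\langle\varphi,\cdot\rangle\le\Phi$. In particular, $|\varphi_i|\le1$. For $0\le l<L$, let
$$A_l=\{i:2^{-l-1}<\varphi_iz_i\le2^{-l}\}.$$
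Every coordinate in $A_l$ has an item, and $\Phi(z)\le1+\sum_l2^{-l}|A_l|$.

Apply Lemma 10 to $A_l$, and let $A'\subset A_l$ be the coordinates whose items form $J$. Then
$$\Psi(J)\ge\Phi(z1_{A'})\ge\langle\varphi,z1_{A'}\rangle\ge2^{-l-1}|J| .$$
On the other hand, $\mathbb E\Psi(J)\le\mathbb E\Psi(S(\tilde Z))\le1$ by (5). Thus $\mathbb E|A_l|\le2^{l+1}(e^2+\ln N)+1$. Summing over $l$ gives $\mathbb E\Phi(z)\le CL\ln N\le C(\ln n)^2$. ∎

*Proof of Theorem 2.* Put $D=Z-\tilde Z$. Jensen's inequality, conditionally on $\mathcal F_n$, gives $\mathbb E\|Z\|\le\mathbb E\|D\|$.

Given $\mathcal F_{i-1}$ and $\tilde Z_1,\dots,\tilde Z_{i-1}$, the variables $Z_i$ and $\tilde Z_i$ are independent and identically distributed. Hence $D_i$ is conditionally symmetric, and has mean zero given
$$\mathcal G_{i-1}=\mathcal F_{i-1}\vee\sigma(\tilde Z_1,\dots,\tilde Z_{i-1},|D_i|).$$
With $\mathcal G_n=\mathcal F_n\vee\sigma(\tilde Z)$, this is a filtration to which $D$ is adapted. Apply Theorem 1 in this filtration with $\sigma_i=|D_i|$, and then Lemma 11 in the original one:
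$$\mathbb E\|D\|\le Cn^{1/6}(\ln n)^2\big(\mathbb E\Phi(Z)+\mathbb E\Phi(\tilde Z)\big)\le Cn^{1/6}(\ln n)^4\,\mathbb E\Phi(\tilde Z).$$

Finally, for fixed signs, $\sum_i\varepsilon_i\tilde Z_iu_{\iota_i}$ is a difference of two subsums of conditionally independent centered terms. By Jensen's inequality, each has expected norm at most $\mathbb E\|\tilde Z\|$. Thus $\mathbb E\Phi(\tilde Z)\le2\mathbb E\|\tilde Z\|$. ∎

*Proof of Corollary 3.* Apply Theorem 2 to $Z=X-b$, for which $\tilde Z=\tilde X-b$. Given $\mathcal F_n$, the means of $\tilde X$ are fixed, so (1) gives $\mathbb E\|\tilde X-b\|\le\mathbb E\|Y-b\|$. ∎

*Proof of the upper bound in Corollary 7.* Let $V$ be the best expected reward of a fixed feasible sequence, and put $\mu_a=\mathbb EW_a$. For every feasible set $T$, Jensen's inequality gives $\|\sum_{a\in T}\mu_ae_a\|\le V$. Consequently $\mathbb E\|\sum_{a\in T}(W_a-\mu_a)e_a\|\le2V$.

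Extend the order of an adaptive policy to a predictable permutation $\iota$. Let $Z_i=W_{\iota_i}-\mu_{\iota_i}$ while the policy is probing, and $Z_i=0$ afterward. The decoupled sum has expected norm at most $2V$. By Theorem 2 in the form just proved, the policy earns at most $V+Cn^{1/6}(\ln n)^4\,V$. ∎

## Appendix C. Proofs of the Lower Bounds

*Proof of Theorem 4.* By padding with zero coordinates, we may assume that $n=w^3$ with $w\ge3$ odd. It suffices to construct a seminorm, since we can add to it an arbitrarily small multiple of the Euclidean norm.

Divide the coordinates into $w$ consecutive stages, each arranged as a $w\times w$ array. For each $t\in[w]$ and each string $u\in\{\pm1\}^{t-1}$, choose a *block* $B(u)$ consisting of one uniformly random cell from each row of stage $t$. All choices are independent. For $x\in\{\pm1\}^w$, write $x_{<t}=(x_1,\dots,x_{t-1})$, and define
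$$h_x=\sum_{t=1}^wx_t1_{B(x_{<t})},\qquad\|z\|=\max_x|\langle h_x,z\rangle| .$$

Given the blocks, generate $Z$ and a string $x^*$ stage by stage. In stage $t$, put independent fair signs on $B(x^*_{<t})$ and zeros elsewhere, and let $x_t^*$ be the sign of their sum. Then $Z$ is a martingale difference sequence with total conditional variance $v=w^2$. It equals $2(X-b)$ for a binary sequence $X$ with $b_i=\frac12$ on the visited blocks and $b_i=0$ elsewhere. For every choice of blocks, (F4) gives
$$\mathbb E\|Z\|\ge\mathbb E\langle h_{x^*},Z\rangle\ge w\sqrt{w/2}.\tag{6}$$

**(a)** The vector $\tilde Z=2(Y-b)$ has fresh signs on the visited blocks. We bound its expected norm, averaging also over the choice of blocks. The string $x^*$ is uniform and independent of the blocks. Condition on $x^*$ and on the visited blocks; the other blocks remain independent and uniform.

Let $P_t$ be the contribution of the first $t$ stages to $\langle h_{x^*},\tilde Z\rangle$. Doob's inequality gives $\mathbb E\max_t|P_t|\le2w$. If $x$ first differs from $x^*$ at position $d$, then
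$$\langle h_x,\tilde Z\rangle=2P_{d-1}-P_d+R_x,$$
where $R_x$ is the contribution of the stages after $d$. In each row of those stages, the cell chosen for $x$ is the visited cell with probability $1/w$. So $R_x$ is a sum of at most $w^2$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability $1/w$. It follows that
$$\mathbb Ee^{\pm R_x}\le e^{w(\cosh1-1)}\le e^{0.55w}.$$
By (F2), $\mathbb E\max_x|R_x|\le(w+1)\ln2+0.55w\le2w$. Hence $\mathbb E\|\tilde Z\|\le8w$ for some choice of blocks. Comparing with (6) gives a ratio of at least $\sqrt w/(8\sqrt2)$.

**(b)** For $\Gamma\subset\{\pm1\}^w$, let $\mathcal T(\Gamma)$ be the set of proper prefixes of its members. Fix $\Gamma$ of size $r\ge1$ and a set $P$ of $w^2$ coordinates. The quantity $\sum_{u\in\mathcal T(\Gamma)}|B(u)\cap P|$ is a sum of independent indicators, with mean at most $r|P|/w=rw$. It therefore exceeds $4rw+w^2\ln n$ with probability at most $e^{(e-5)rw}n^{-w^2}$.

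There are at most $2^{rw}$ choices of $\Gamma$ and $n^{w^2}$ choices of $P$. The total failure probability is at most $\sum_{r\ge1}e^{-1.5rw}<1$. Fix blocks for which no failure occurs.

Let $W$ be as in the theorem, and write $s(B)=\sum_{i\in B}\mathbb EW_i^2$. The vector of variances is coordinatewise dominated by a convex combination of indicators of sets of size $w^2$. Hence, for every $\Gamma$,
$$\sum_{u\in\mathcal T(\Gamma)}s(B(u))\le4|\Gamma|w+w^2\ln n.\tag{7}$$
Start with $\Gamma=\emptyset$. While some $x$ has $\sum_us(B(u))>5w$, where $u$ runs over its proper prefixes outside $\mathcal T(\Gamma)$, add $x$ to $\Gamma$. Each addition increases the left side of (7) by more than $5w$. The process therefore stops with $|\Gamma|\le w\ln n$.

Split each $h_x$ into a head, formed by the stages with $x_{<t}\in\mathcal T(\Gamma)$, and the remaining tail. A nonzero head is determined by one member of $\mathcal T(\Gamma)$ and one more sign. There are thus at most $1+2w^2\ln n$ heads, and their inner products with $W$ have variance at most $w^2$. There are at most $2^w$ tails, and their inner products with $W$ have variance at most $5w$.

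By (F1) and (F2), the expected largest absolute value of $K$ such sums, each of variance at most $\theta$, is at most $\ln(2K)/\lambda+\lambda\theta$ for $0<\lambda\le1$. Take $\lambda=\sqrt{\ln n}/w$ for the heads and $\lambda=1$ for the tails. This gives $\mathbb E\|W\|\le Cw\sqrt{\ln n}$, and (6) completes the proof. ∎

*Proof of the lower bound in Corollary 7.* The gap is always at least one, so we may assume $n\ge27$. Use independent signs and the norm from part (b), and allow any $w^2$ probes. An adaptive policy produces the vector $Z$ above. Any fixed set of probes produces an admissible $W$. ∎

*Proof of Proposition 5.* We have
$$\mathbb Ef(X-b)\le\frac1n\sum_i\mathbb Ef\big(n(X_i-b_i)e_i\big)\le\frac1n\sum_i\mathbb Ef\big(n(Y_i-b_i)e_i\big)\le\mathbb Ef\big(n(Y-b)\big).$$
The first step is convexity. The second is (1) for one variable, conditionally on $\mathcal F_{i-1}$. The third is Jensen's inequality, conditionally on $\mathcal F_n$ and $Y_i$.

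Now let $0\le K<n$ and $0<\eta<1$. Put $\beta_i=\eta^{2^{n-i}}$ and $\beta=\prod_i\beta_i$. Let $X$ be binary with $b_i=\beta_i\prod_{j<i}X_j$, and take $f(z)=(\sum_iz_i-K)_+$. The event that all $X_i$ equal one gives
$$\mathbb Ef(X-b)\ge(n-K-n\eta)\beta .$$
For $i<j$, we have $\beta_i\le\eta\prod_{l>j}\beta_l$, and therefore $\mathbb EY_iY_j=\beta_i\prod_{l\le j}\beta_l\le\eta\beta$. Hence
$$\mathbb Ef(K(Y-b))\le K\sum_{i<j}\mathbb EY_iY_j\le Kn^2\eta\beta .$$
The comparison fails when $\eta$ is small enough. ∎

## Appendix D. Background

We used the following standard facts; see [1] for (F1) and [18] for (F3)–(F5).

**(F1)** If $\mathbb EW=0$ and $|W|\le1$, then $\mathbb Ee^{\lambda W}\le e^{\lambda^2/2}$ for all real $\lambda$, and $\mathbb Ee^{\lambda W}\le e^{\lambda^2\mathbb EW^2}$ for $|\lambda|\le1$.

**(F2)** For finitely many integrable variables $\zeta_k$, Jensen's inequality gives $\mathbb E\max_k\zeta_k\le\ln\sum_k\mathbb Ee^{\zeta_k}$.

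**(F3) Contraction.** For bounded $\mathcal H$, the function $z\mapsto\mathbb E\sup_{h\in\mathcal H}\sum_i\varepsilon_iz_ih_i$ is nondecreasing in each $|z_i|$.

**(F4) Khintchine's inequality.** $\mathbb E|\sum_i\varepsilon_ih_i|\ge(\frac12\sum_ih_i^2)^{1/2}$.

**(F5) Sudakov's minoration.** If $\mathbb E\sup_{h\in\mathcal H}\langle h,\gamma\rangle\le G$ for a standard Gaussian vector $\gamma$, then for every $m\ge1$ the set $\mathcal H$ has a Euclidean $CG/\sqrt m$-net of size at most $e^m$.
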